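# The Price of Resubmission When the Gate Remembers: Matching Bounds over All Admission Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

A registry that lets authors resubmit must bound the probability of ever admitting a useless version. Chettupalli and Dingari (2026) showed that this costs an honest author about $H(\pi)/K$ extra observations, where $H(\pi)$ is the entropy of the attempt count and $K$ is the divergence from the helpful version's score law $P$ to the closest null law. Their lower bound requires exams fixed in advance, and it meets their upper bound only at power one. We remove both restrictions and find a different price. Suppose the author's useless versions have score law $Q$. Over all gates with error $\alpha$ and power $1-\beta$, the least expected length of the helpful version's exam is

$$
(1-\beta)\left\{\frac{\log(1/\alpha)}{K}+\frac{H(\pi)}{\mathrm{KL}(P\|Q)}\right\},
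$$

up to an explicit additive constant that does not depend on $\alpha$, $\beta$ or $\pi$. The earlier price is the worst case over $Q$, and it can exceed the optimal one by an arbitrarily large factor. We also determine the cost, up to a constant, when validity is required only for i.i.d. versions. There, unless $Q$ is the closest null law, a number of attempts polynomial in $1/\alpha$ adds only a bounded cost. Finally, a gate that knows neither $P$ nor $Q$ attains the displayed cost to first order.

## 1 Introduction

A skill registry examines a submitted skill on fresh task variants and admits it once the scores show that it helps. A refused author may submit another version, and the successive versions form a *lineage*. Since an author can keep trying, the error budget $\alpha$ must cover the whole lineage. The usual remedy runs attempt $k$ at level $\alpha q_k$ with $\sum_kq_k\le1$, which lengthens the later exams.

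Chettupalli and Dingari (2026, Theorem 7), cited below as CD, measured this cost. Let the first helpful version arrive at attempt $J\sim\pi$ with score law $P$, and let $C$ be the expected length of its exam. Write $m$ for the largest null mean, $K=K_{\inf}(P,m)$, $\bar\alpha=\log\frac1{1-\alpha}$, and $h$ for the binary entropy. They proved that a gate with power $1-\beta\ge1/2$ whose exams are fixed in advance has

$$
KC\ \ge\ (1-\beta)\{\log(1/\bar\alpha)+H(\pi)+\mathrm{KL}(\pi\|q)\}-h(\beta), \tag{1}
$$

where $\bar\alpha q_k$ is the size of exam $k$ under the closest null law. They also proved that spending according to $\pi$ gives $KC\le\log(1/\alpha)+H(\pi)+\log(1/m)$.

Two questions remain. What can a gate gain by carrying evidence or unspent error from one version to the next, a case that CD explicitly exclude? And what is the cost when $\beta>0$, where the gap between their bounds grows with $H(\pi)$?

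**Findings.** Let $Q$ be the score law of the honest author's useless versions. Put $D=\mathrm{KL}(P\|Q)\ge K$ and $L=\log(1/\alpha)$.

1. **Over all gates, a nat of entropy costs $1/D$ variants** (Theorem 1). The optimal cost is $(1-\beta)\{L/K+H(\pi)/D\}$ up to an explicit constant, at every power. For $\beta>0$, the gate that attains it spends $O(\log(2/\beta))$ expected variants on each of the author's useless versions.
2. **The price $H(\pi)/K$ is the worst case** (Corollary 2). When $Q$ is the closest null law, (1) holds for all gates. For every other $Q$, memory lowers the coefficient of $H(\pi)$.
3. **The price depends on which null is protected** (Theorem 3). Finding 1 uses the conditional null of CD. If only i.i.d. versions must be guarded against, then $\alpha^{-\theta}$ attempts add a bounded cost for every $\theta<D/K-1$.
4. **The two laws need not be known** (Theorem 4). A gate that learns from refused versions attains the cost of Finding 1 to first order.

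**Contributions.** The main contribution is the lower bound over all gates. Comparison with i.i.d. null versions cannot prove it, as Theorem 3 shows. We use a null author who imitates the honest author's failures, waits for a lucky run, and changes law in the middle of that exam. The matching gates combine known devices, which Section 2 credits.

**What we do not claim.** We treat one lineage, and not its interaction with false-discovery control across a registry. We take $J$ to be independent of earlier exams. We report no experiments.

## 2 Related work

**The cost of one exam.** Betting tests for bounded means are developed by Waudby-Smith and Ramdas (2024). The duality behind $K_{\inf}$ is due to Honda and Takemura (2010), and Larsson et al. (2025) give a general form. Agrawal et al. (2025) and Orabona (2026) study the expected length of a single power-one test. CD, the closest work to ours, average the one-exam bounds over attempts.

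**Saving unspent error.** Tian and Ramdas (2021) showed that online familywise control gains power if it does not charge for conservative nulls. Döhler et al. (2021) recover unspent error for super-uniform $p$-values. Selecting on one sample and testing on another goes back at least to Cox (1975), and search followed by verification appears in Karnin (2016) and Lyu and Xu (2026). Our first gate is a sequential form of these ideas. What we add is its cost and a proof that no gate does better by more than a constant.

**Two-rate formulas.** Theorem 1 resembles Burnashev's (1976) formula for coding with feedback, in which the message entropy and the log error are divided by different rates. Our gate likewise resembles the two-phase scheme of Yamamoto and Itoh (1979). Giving up at random to gain a factor $1-\beta$ is a device of Polyanskiy et al. (2011).

**Sequential multiple testing.** Lai et al. (2011) search many streams for one that follows the alternative, with a simple null. Lorden (1977) and Liu and Song (2026) obtain optimality up to a constant for a fixed finite set of hypotheses. The several-boundary crossing time in Theorem 3 belongs to that tradition. Here the null is nonparametric, and the constants are uniform in the number of attempts.

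## 3 The admission problem

Fix $m\in(0,1)$, $\alpha\in(0,1/2]$ and $\beta\in[0,1)$. Logarithms are natural, and $b=\log(1/m)$. A *null law* is a law on $[0,1]$ with mean at most $m$. A *schedule* is a sequence $q_k\ge0$ with $\sum_kq_k\le1$.

**Authors.** Version $k$ produces a row of scores $X_{k,1},X_{k,2},\ldots\in[0,1]$, one per variant. Let $\mathcal H_k$ be the history at its submission, including the version and the author's private randomness. The gate then draws a fresh random seed $\xi_k$. Following CD (Definition 4), the version is *null* if

$$
\mathbb E[X_{k,i}\mid\mathcal H_k,\xi_k,X_{k,1},\dots,X_{k,i-1}]\le m\quad\text{for all }i.
$$

Whether a version is null is determined by $\mathcal H_k$. An author is *i.i.d.* if, given $(\mathcal H_k,\xi_k)$, each row $k$ is i.i.d. from a law determined by $\mathcal H_k$.

**Gates.** Exam $k$ reads its row up to a stopping time $\tau_k\in\{0,1,\dots,\infty\}$. It admits on an event $A_k\subseteq\{\tau_k<\infty\}$ that is decided at that time. Both may depend on $\xi_1,\dots,\xi_k$ and on all earlier rows in full. As in CD, exam $k$ is defined even if an earlier exam never ends. These allowances only strengthen the lower bounds, and the gates we construct use only scores they have read.

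A gate is *lineage-valid* if, for every author, it admits some null version with probability at most $\alpha$. It is *i.i.d.-valid* if this holds for every i.i.d. author.

**Cost.** The honest author draws $J\sim\pi$ independently of all scores and seeds, with $H(\pi)<\infty$. The rows before $J$ are i.i.d. from a null law $Q$. Row $J$ is i.i.d. from a law $P$ with mean above $m$.

Let $O_k$ be the event that no version before $k$ is admitted, and let $\mathbb Q$ be the law under which all rows are i.i.d. $Q$. Under either notion of validity,

$$
\mathbb Q(O_k)\ge1-\alpha\ge\tfrac12. \tag{2}
$$

Let $\mathbb P_k$ be the honest author's law given $J=k$ and $O_k$. The gate has *power* $1-\beta$ if $\mathbb P_k(A_k)\ge1-\beta$ whenever $\pi_k>0$. Its cost is

$$
C=\sum_k\pi_kC_k,\qquad C_k=\mathbb E_k[\tau_k].
$$

For exams fixed in advance, these are the power and cost of CD. Let $C^*$ and $C^*_{\rm iid}$ be the infima of $C$ over lineage-valid and i.i.d.-valid gates with power $1-\beta$.

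**Two likelihood ratios.** Let $K=K_{\inf}(P,m)$ be the infimum of $\mathrm{KL}(P\|R)$ over null laws $R$. We use the following duality (Honda and Takemura, 2010; CD, Proposition 6(c)). There are a null law $Q^*$ and a bet $\lambda^*\in(0,1/m]$ such that

$$
f(x):=1+\lambda^*(x-m)=\frac{dP}{dQ^*}(x),\qquad \mathbb E_P\log f=K>0.
$$

In particular $0\le f\le e^b$.

Except in Theorem 4, we assume that $P\ll Q$ and that $g=dP/dQ$ satisfies $\mathbb E_P(\log^+g)^2<\infty$. For scores with finitely many values, this says only that $D=\mathrm{KL}(P\|Q)$ is finite. We have $D\ge K$, with equality only if $Q=Q^*$ (Appendix A).

For a sequence of scores, put

$$
S^f_n=\sum_{i\le n}\log f(X_i),\qquad T_f(t)=\inf\{n\ge0:S^f_n\ge t\},
$$

and define $S^g_n$ and $T_g(t)$ in the same way. The largest mean overshoot is

$$
B=\sup_{t\ge0}\mathbb E_P\big[S^g_{T_g(t)}-t\big].
$$

Lorden's (1970) inequality gives $B\le\mathbb E_P(\log^+g)^2/D$. Also $B\le\log\sup g$.

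## 4 A gate that screens before it spends

The gate charges the error budget only for versions that first prove unlike $Q$. Fix a schedule $q$ and set

$$
\varepsilon=\frac K{2D},\qquad \ell_k=\log\frac1{\varepsilon q_k},\qquad \eta_k=\frac\beta2e^{-\ell_k},\qquad w_j=(1-\varepsilon)\varepsilon^j\quad(j\ge0).
$$

Let $j$ be the number of earlier versions that passed the screen. If $q_k=0$, exam $k$ refuses at once. Otherwise it has three steps.

1. **Start.** Continue with probability $\rho$, defined below. Otherwise refuse without reading.
2. **Screen.** Read until $S^g_n\ge\ell_k$, which is a pass, or $S^g_n\le\log(\beta/2)$, which is a refusal.
3. **Confirm.** After a pass, start $S^f$ from zero on the subsequent scores. Read until $S^f_n\ge L+\log(1/w_j)$, which is an admission, or $S^f_n\le\log\eta_k$, which is a refusal.

For $\beta=0$ the two lower boundaries are omitted.

Let $p_1$ and $p_2$ be the probabilities under $P$ that steps 2 and 3, once started, succeed. They depend only on $(k,j)$. Under $P$ both walks tend to $+\infty$, and $e^{-S^g}$ and $e^{-S^f}$ are supermartingales. Ville's inequality therefore gives $p_1\ge1-\beta/2$ and $p_2\ge1-\eta_k$. We take

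$$
\rho=\frac{1-\beta}{p_1p_2}\le1,
$$

so that the power is exactly $1-\beta$. We call this the *screened gate*.

## 5 The price of resubmission over all gates

We first treat the conditional null with known laws, then i.i.d. versions, and then unknown laws. Appendix A contains the proofs.

**Theorem 1 (Price over all gates).**

*(a) Every lineage-valid gate with power $1-\beta$ has*

$$
C\ \ge\ (1-\beta)\left\{\frac LK+\frac{H(\pi)}D\right\}-\frac{4+B}K.
$$

*(b) Let $q_k>0$ whenever $\pi_k>0$. The screened gate is lineage-valid, has power $1-\beta$, and has*

$$
C\ \le\ (1-\beta)\left\{\frac LK+\frac{H(\pi)+\mathrm{KL}(\pi\|q)}D\right\}+\frac bK+\frac{2+B+2\log(2D/K)}D.
$$

*(c) If $\beta>0$, the screened gate reads at most $c\log(2/\beta)$ scores in expectation from each version with law $Q$. The constant $c$ depends only on $P$, $Q$ and $m$.*

Take $q=\pi$. Since $(2+2\log(2x))/x\le4$ for $x\ge1$, parts (a) and (b) give

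$$
\left|\,C^*-(1-\beta)\left\{\frac LK+\frac{H(\pi)}D\right\}\right|\ \le\ \frac{4+B+b}K. \tag{3}
$$

The two terms pay for different tasks. Singling out the helpful version among the author's attempts takes $H(\pi)$ nats of evidence against $Q$. Certifying it takes $L$ nats against every null law. A gate fixed in advance collects both amounts at the slower rate $K$. Part (c) shows that the saving does not come from long exams of useless versions, whose expected lengths are bounded uniformly in $\alpha$, $k$ and $q$.

**Corollary 2 (Worst-case useless versions).**

*(a) Let $0<m_1\le m$. Allow the honest author's useless versions to be arbitrary, subject to conditional means at most $m_1$. The least worst-case cost of a lineage-valid gate with power $1-\beta$ is within $\{4+2\log(1/m_1)\}/K$ of*

$$
(1-\beta)\left\{\frac L{K_{\inf}(P,m)}+\frac{H(\pi)}{K_{\inf}(P,m_1)}\right\}.
$$

*(b) If $Q=Q^*$, then (1) holds for every i.i.d.-valid gate with power $1-\beta$, with $\bar\alpha q_k=\mathbb Q(A_k\mid O_k)$.*

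With $m_1=m$, the corollary identifies the price of CD as the minimax price over all gates, and it closes their gap for $\beta>0$.

The case $m_1<m$ arises when a registry demands a positive margin and the useless versions have no lift. As $m$ rises to the mean of $P$, with $P$ and $m_1$ fixed, $K_{\inf}(P,m)$ tends to zero. The ratio between the two prices per nat is therefore unbounded.

**An example.** Memory can help even when $Q$ has mean exactly $m$. Let the scores $0,\frac12,1$ record a loss, a tie and a win against the comparator, with $m=\frac12$. Take

$$
P=(0.05,\,0.80,\,0.15),\qquad Q=(0.02,\,0.96,\,0.02).
$$

Then $Q^*=(0.10,0.80,0.10)$, $K\approx0.02616$, $D\approx0.2022$ and $B\le\log7.5$. So $1/K$ is about 38 variants per nat, and $1/D$ is about 5. For $\alpha=\beta=0.05$ and $\pi$ uniform on $N$ attempts, the bounds give:

| $N$ | Every gate fixed in advance, by (1) | Screened gate, by Theorem 1(b) |
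|---|---|---|
| 20 | $C\ge209$ | $C\le197$ |
| 1,000 | $C\ge351$ | $C\le215$ |

**When versions are i.i.d.** The author used to prove Theorem 1(a) changes law during an exam. A registry whose design rules this out can charge less. With both passage times computed on one i.i.d. $P$ sequence, define

$$
\psi(s,t)=\mathbb E_P\max\{T_f(s),T_g(t)\},\qquad
\Psi=\inf_q\sum_k\pi_k\,\psi\Big(L,\ L+\log\frac1{q_k}\Big).
$$

Also define

$$
M=\alpha^{-(D/K-1)},\qquad H_M(\pi)=\inf_q\sum_k\pi_k\log^+\frac1{Mq_k}.
$$

Both infima are over schedules.

**Theorem 3 (Price under the i.i.d. null).** *Suppose that $g$ is bounded. There is a constant $c$, depending only on $P$, $Q$ and $m$, for which the following hold.*

*(a) $|C^*_{\rm iid}-(1-\beta)\Psi|\le c$.*

*(b) $0\le\Psi-\{L/K+H_M(\pi)/D\}\le c\sqrt L$.*

*(c) If $\pi$ has at most $\alpha^{-\theta}$ support points, with $0\le\theta<D/K-1$, then $|C^*_{\rm iid}-(1-\beta)L/K|\le c_\theta$. Here $c_\theta$ depends also on $\theta$.*

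For $\pi$ uniform on $N$ attempts, convexity gives $H_M(\pi)=\log^+(N/M)$. Apart from the factor $1-\beta$, the leading costs then compare as follows.

| Gates | Null | Leading cost |
|---|---|---|
| Fixed in advance (CD) | either | $L/K+(\log N)/K$ |
| All (Theorem 1) | conditional | $L/K+(\log N)/D$ |
| All (Theorem 3) | i.i.d. | $\max\{L/K,\ (L+\log N)/D\}$ |

For a single exam with known $P$, the two nulls have the same cost up to a constant. With resubmission they can differ at first order.

**Not knowing the laws.** The screened gate uses $P$ and $Q$. However, the number of earlier versions from which $Q$ can be estimated grows like $k$, while the screening threshold need only grow like $\log k$. This is enough to learn the screen.

**Theorem 4 (Learned screen).** *For each schedule $q$ there is a lineage-valid gate, depending only on $(\alpha,\beta,m,q)$, with power $1-\beta$ against every $P$ with mean above $m$. For every such $P$, every null law $Q$ and every $D_0$ with $0<D_0<\mathrm{KL}(P\|Q)\le\infty$, it has*

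$$
C\ \le\ (1-\beta)\left\{\frac LK+\frac{H(\pi)+\mathrm{KL}(\pi\|q)}{D_0}\right\}+c\log(2+L),
$$

*where $c$ depends only on $P$, $Q$, $m$ and $D_0$.*

Fix $\beta$ and a pair $(P,Q)$ covered by Theorem 1. With $q=\pi$, this gate has $C/C^*\to1$ as $L+H(\pi)\to\infty$.

## 6 Discussion, limitations and conclusion

**What the theorems assume.** CD let $J$ react to earlier exams. For gates fixed in advance only the marginal law of $J$ matters, so our independence assumption loses nothing in their setting. A gate with memory may be able to predict a reactive $J$ from the transcripts, and we do not price that case. The factor $1-\beta$ in our upper bounds uses random refusals. Omitting them can only raise the power, and the upper bounds then hold with that factor replaced by one.

**Limitations.** Like CD, we optimize the length of the helpful version's exam. Only Theorem 1 also bounds the cost of useless versions. The gate of Theorem 3 examines them at length. The gate of Theorem 4, like those in CD's Theorems 7(b) and 11, needs an added futility rule to stop on them. Theorem 4 is sharp only to first order.

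**Conclusion.** Under the conditional null, every gate pays for the entropy of the attempt count. The best rate at which it can pay is the divergence between the author's helpful and useless versions. That rate equals $K_{\inf}$ only when the useless versions follow the closest null law.

## Appendix A. Proofs for Section 5

Throughout, $p=1-\beta$. The constant $c$ may change from line to line and has the dependence stated in the theorem being proved.

**Standard facts.** Ville's inequality says that a nonnegative supermartingale starting at or below one reaches $x$ with probability at most $1/x$. Wald's identity gives, for $t\ge0$,

$$
\frac tK\le\mathbb E_PT_f(t)\le\frac{t+b}K,\qquad \frac tD\le\mathbb E_PT_g(t)\le\frac{t+B}D. \tag{4}
$$

Suppose the first $n$ scores under $P$ have log-density $S_n$ with respect to a row law $R$, for every $n$. If the event $A\subseteq\{\tau<\infty\}$ is decided at time $\tau$, summing over the values of $\tau$ gives

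$$
R(A)\ge\mathbb E_P[\mathbf 1_Ae^{-S_\tau}]. \tag{5}
$$

We apply this conditionally on the seeds and the earlier rows.

We have $\mathbb E_P[1/f]\le1$ and $\mathbb E_P[1/g]\le1$. Let $U$ be a sum of terms $\log f(X_i)$, or of terms $\log g(X_i)$, over predictably chosen indices up to a finite stopping time. Optional stopping and the inequality $x^+\le e^{x-1}$ give

$$
\mathbb E_Pe^{-U}\le1,\qquad\mathbb E_PU^-\le1/e. \tag{6}
$$

Finally, Jensen's inequality gives

$$
K-D=\mathbb E_P\log(f/g)\le\log\mathbb E_Q[f\mathbf 1_{\{g>0\}}]\le0.
$$

Equality forces $f=g$ almost surely under $P$, and $f=0$ almost everywhere under $Q$ on $\{g=0\}$. Since $f$ can vanish only at $0$, the law $Q$ then consists of $f^{-1}dP$ and a remaining mass at $0$. This is $Q^*$.

### Theorem 1

**(a)** *Step 1: a null author.* Put $t_k=\log(1/\pi_k)$. Let $\sigma_k$ be $T_g(t_k)$ computed on row $k$, with $\sigma_k=\infty$ if $\pi_k=0$. Let $\widetilde Q_k$ be the row law that draws from $Q$ up to and including time $\sigma_k$, and from $Q^*$ afterwards. Each conditional score law is $Q$ or $Q^*$, so such a version is null.

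Consider the author who, independently for each $k$, tosses a fair coin to choose between the i.i.d. law $Q^\infty$ and $\widetilde Q_k$. The rows are then independent, with laws $\mu_k=(Q^\infty+\widetilde Q_k)/2$. Let $s_k$ be the probability of $O_k\cap A_k$ for this author. These events are disjoint, so validity gives

$$
\sum_ks_k\le\alpha. \tag{7}
$$

*Step 2: comparison with the honest author.* The laws $Q^\infty$ and $\widetilde Q_i$ agree on $\{\sigma_i=\infty\}$, because no switch occurs there. Hence, as measures,

$$
\mu_i\ge2^{-\mathbf 1\{\sigma_i<\infty\}}Q^\infty,\qquad\mu_i\ge\tfrac12\widetilde Q_i. \tag{8}
$$

Let $N_k=\sum_{i<k}\mathbf 1\{\sigma_i<\infty\}$. Ville's inequality gives $\mathbb Q(\sigma_i<\infty)\le\pi_i$, so $\mathbb E_kN_k\le2$ by (2).

We may assume that $C<\infty$. Fix $k$ with $\pi_k>0$, write $\tau=\tau_k$ and $\sigma=\sigma_k$, and put

$$
U=\sum_{i\le\tau\wedge\sigma}\log g(X_{k,i}),\qquad V=\sum_{\sigma<i\le\tau}\log f(X_{k,i}).
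$$

Both sums are integrable, because $C_k<\infty$. Their total $U+V$ is the stopped log-density of $P$ with respect to $\widetilde Q_k$.

Let $\chi=p\mathbf 1_{A_k}/\mathbb P_k(A_k)$, so that $0\le\chi\le\mathbf 1_{A_k}$ and $\mathbb E_k\chi=p$. Apply the first inequality of (8) to the rows before $k$, and the second to row $k$. With (5) and (2), this gives

$$
s_k\ \ge\ \tfrac12\,\mathbb Q(O_k)\,\mathbb E_k\big[\mathbf 1_{A_k}2^{-N_k}e^{-U-V}\big]\ \ge\ \tfrac14\,\mathbb E_k\big[\chi\,2^{-N_k}e^{-U-V}\big].
$$

Jensen's inequality under the probability measure $(\chi/p)\,d\mathbb P_k$ now yields

$$
\mathbb E_k[\chi(U+V)]\ \ge\ p\log\frac p{4s_k}-(\log2)\,\mathbb E_kN_k\ \ge\ p\log\frac1{s_k}-\frac1e-4\log2. \tag{9}
$$

*Step 3: from evidence to variants.* Wald's identity on each of the two index ranges gives

$$
C_k=\frac{\mathbb E_kU}D+\frac{\mathbb E_kV}K.
$$

By (6), $\mathbb E_kU\ge\mathbb E_k[\chi U]-1/e$, and the same holds for $V$. Since $D\ge K$,

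$$
C_k\ \ge\ \frac{\mathbb E_k[\chi(U+V)]}K-\Big(\frac1K-\frac1D\Big)\mathbb E_k[\chi U]-\frac2{eK}. \tag{10}
$$

The walk $S^g$ is below $t_k$ before time $\sigma$, which is finite under $P$. So $U\le t_k+(S^g_\sigma-t_k)$, and $\mathbb E_k[\chi U]\le pt_k+B$. Substitute this and (9) in (10). Because $3/e+4\log2<4$,

$$
C_k\ \ge\ \frac pK\log\frac1{s_k}-p\Big(\frac1K-\frac1D\Big)\log\frac1{\pi_k}-\frac{4+B}K.
$$

By (7) and Gibbs' inequality, $\sum_k\pi_k\log(1/s_k)\ge L+H(\pi)$. Averaging over $\pi$ proves (a).

**(b)** *Validity.* Suppose a null version passes the screen when the counter is $j$. Given everything up to that moment, its confirmation wealth $e^{S^f}$ is a nonnegative supermartingale. So it is admitted with conditional probability at most $\alpha w_j$. For each $j$, at most one version passes with that counter value. The probability of any false admission is therefore at most $\alpha\sum_jw_j=\alpha$. The power was computed in Section 4.

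*Cost.* Condition on the history before exam $k$, and let its row be i.i.d. $P$. Each walk is negative when it causes a refusal. By Wald's identity, the screen and the confirmation, once started, have expected lengths at most

$$
\frac{p_1\ell_k+B}D\qquad\text{and}\qquad\frac{p_2\{L+\log(1/w_j)+b\}}K.
$$

They start with probabilities $\rho$ and $\rho p_1$. We have $\rho p_1p_2=p$, so $\rho p_1\le p+\eta_k$. Also $\eta_k\ell_k\le1$. The conditional expected length of the exam is thus at most

$$
p\left\{\frac LK+\frac{\log(1/q_k)}D\right\}+\frac{\log(1/\varepsilon)+1+B}D+\frac{b+\log(1/w_j)}K. \tag{11}
$$

Under $\mathbb Q$, version $i$ passes with probability at most $e^{-\ell_i}=\varepsilon q_i$. So $\mathbb E_kj\le2\varepsilon$ by (2). Since $\varepsilon\le1/2$, we have $\log\frac1{1-\varepsilon}\le2\varepsilon$, and hence

$$
\mathbb E_k\log\frac1{w_j}\le2\varepsilon\Big(1+\log\frac1\varepsilon\Big)=\frac KD\Big(1+\log\frac{2D}K\Big).
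$$

Insert this in (11) and average over $\pi$, using $\sum_k\pi_k\log(1/q_k)=H(\pi)+\mathrm{KL}(\pi\|q)$.

**(c)** Under $Q$, both $f$ and $g$ have mean at most one. Neither equals one almost surely, because $P\ll Q$ and $K,D>0$. Their logarithms therefore have negative means, possibly $-\infty$.

Truncate the logarithms from below at a level low enough to keep the means negative. Wald's identity for the truncated walks shows that each original walk falls to $-t$ or below in expected time at most $c(1+t)$. Confirmation starts with probability at most $e^{-\ell_k}$, so the expected length of the exam is at most

$$
c\{1+\log(2/\beta)\}+c\,e^{-\ell_k}\{1+\log(2/\beta)+\ell_k\}.
$$

This is at most a constant times $\log(2/\beta)$. ∎

### Corollary 2

**(a)** Let $Q$ be the law given by the duality at mean $m_1$. Then $g(x)=1+\lambda_1(x-m_1)$ for some $\lambda_1\in(0,1/m_1]$. Hence $D=K_{\inf}(P,m_1)$, and both $B$ and $b$ are at most $\log(1/m_1)$. Theorem 1(a) for this $Q$ gives the lower bound.

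The proof of Theorem 1(b) uses the useless versions only through (2) and the bound $e^{-\ell_i}$ on their pass probabilities. Both hold for all versions with conditional means at most $m_1$, since these versions are null and make $e^{S^g}$ a supermartingale. So the upper bound in (3) holds for all of them.

**(b)** Put $a_k=\mathbb Q(A_k\mid O_k)$. The chain rule and validity give $\prod_k(1-a_k)\ge1-\alpha$, so $\sum_ka_k\le\bar\alpha$.

Fix $k$ with $\pi_k>0$ and $C_k<\infty$. Let $S=S^f_{\tau_k}$, and take $\chi$ as above. By (5) and (6), $\mathbb E_k[\chi e^{-S}]\le a_k$ and $\mathbb E_k[(1-\chi)e^{-S}]\le1$. Jensen's inequality applied to each gives

$$
KC_k=\mathbb E_k[\chi S]+\mathbb E_k[(1-\chi)S]\ge p\log\frac p{a_k}+\beta\log\beta=p\log\frac1{a_k}-h(\beta).
$$

Averaging over $\pi$ gives (1). ∎

### Theorem 3

Fix a version of $g$ with $0\le g\le\Gamma$ everywhere. The function $\psi$ is nondecreasing in each argument, and $\psi(0,0)=0$. Restarting each walk at its passage time and using (4) gives, for all real $s,t,u,v$,

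$$
\psi(s+u,t+v)\le\psi(s,t)+c(1+u^++v^+). \tag{12}
$$

**(a), lower bound.** Take an i.i.d.-valid gate with power $p$ and finite cost. Then $q_k=\mathbb Q(O_k\cap A_k)/\alpha$ is a schedule. Fix $k$ with $\pi_k>0$. By (5) and the power condition, $q_k>0$. Put $t=L+\log(1/q_k)$ and $\tau=\tau_k$.

Apply (5) and (2) to two i.i.d. null authors. The first always uses $Q$. The second uses $Q$ before attempt $k$ and $Q^*$ from then on. This gives

$$
\mathbb E_k\big[\mathbf 1_{A_k}e^{t-S^g_\tau}\big]\le2,\qquad\mathbb E_k\big[\mathbf 1_{A_k}e^{L-S^f_\tau}\big]\le2. \tag{13}
$$

Now continue row $k$ beyond $\tau$ until each walk has reached its threshold. The scores after $\tau$ are again i.i.d. $P$, so

$$
\psi(L,t)\le C_k+\mathbb E_k\,\psi(L-S^f_\tau,\ t-S^g_\tau).
$$

By (12), the last integrand is at most

$$
\begin{cases}
c\{1+(L-S^f_\tau)^++(t-S^g_\tau)^+\}&\text{on }A_k,\\
\psi(L,t)+c\{1+(S^f_\tau)^-+(S^g_\tau)^-\}&\text{off }A_k.
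\end{cases}
$$

The terms in braces contribute a bounded expectation, by (13) in the first case and (6) in the second. Thus $\psi(L,t)\le C_k+\beta\psi(L,t)+c$. Rearranging and averaging gives $C\ge p\Psi-c$.

**(a), upper bound.** By (12), $\Psi<\infty$. Choose $q$ within one of the infimum that defines $\Psi$. If $q_k=0$, refuse at once. Otherwise put

$$
t_k=L+\log\frac2{q_k}>1,\qquad\gamma_k=\frac D{1+t_k},\qquad n_k=\Big\lceil\frac{2\Gamma^2}{\gamma_k^2}\log\frac2{q_k}\Big\rceil.
$$

The gate keeps a counter $j$, initially zero. Define

$$
\widetilde T=\inf\{n:S^g_n-n\gamma_k\ge t_k\},\qquad T=\max\big\{T_f\big(L+(j+3)\log2\big),\ \widetilde T\big\}.
$$

Both times have finite mean under $P$. Choose a cap $\bar n\ge n_k$ so large that $\eta:=P(T>\bar n)\le\min\{\beta,1/\mathbb E_PT\}$. If $\beta=0$, take $\bar n=\infty$.

The exam starts with probability $p/(1-\eta)\le1$, and otherwise refuses without reading. Once started, it reads $T\wedge\bar n$ scores and admits if $T$ is finite and at most $\bar n$. Its power is $p$.

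Call row $k$ *flagged* if the average of $g$ over its first $n_k$ scores exceeds $1+\gamma_k/2$. A started exam raises the counter by one if it admits or if its row is flagged. An exam that starts and does not admit reads enough scores to check the flag.

*Validity.* Let $R$ be the law of a null version at attempt $k$. If $\mathbb E_Rg\le e^{\gamma_k}$, then $e^{S^g_n-n\gamma_k}$ is a supermartingale. The conditional probability of admission is then at most $e^{-t_k}=\alpha q_k/2$. Such versions contribute at most $\alpha/2$ in total.

Otherwise $\mathbb E_Rg>1+\gamma_k$. By Hoeffding's inequality, the row is then flagged with conditional probability at least

$$
1-\exp\{-n_k\gamma_k^2/(2\Gamma^2)\}\ge1-q_k/2\ge\tfrac12.
$$

Let $I_{k,j}$ indicate that exam $k$ starts, with counter $j$, on a null version of this second kind. It is determined by $(\mathcal H_k,\xi_k)$. The counter leaves the value $j$ at most once, so $\frac12\sum_k\mathbb EI_{k,j}\le1$. Each such exam admits with conditional probability at most $\alpha2^{-j-3}$, by Ville's inequality for $e^{S^f}$. These versions contribute at most $\sum_{j\ge0}2\alpha2^{-j-3}=\alpha/2$.

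*Cost.* Under $\mathbb Q$, Hoeffding's inequality bounds the probability that row $i$ is flagged by $q_i/2$. On $O_k$ only flags have raised the counter, so $\mathbb E_kj\le1$ by (2).

We have $\widetilde T\ge T_g(t_k)$ on every path. Wald's identity and (4) give

$$
\mathbb E_P\widetilde T\le\frac{t_k+\log\Gamma}{D-\gamma_k}\le\frac{t_k+1+2\log\Gamma}D\le\mathbb E_PT_g(t_k)+c.
$$

Together with (12), this shows that $\mathbb E_PT\le\psi(L,L+\log(1/q_k))+c(1+j)$.

The starting probability is at most $p+\eta$, so the exam's expected length given $j$ is at most $p\,\mathbb E_PT+1$. Averaging over $j$ and $k$ gives $C\le p\Psi+c$.

**(b)** Under $P$, the variables $\log f$ and $\log g$ have finite variance, because they are bounded above and $1/f$ and $1/g$ are integrable. Write

$$
KT_f(s)-s=\big(KT_f(s)-S^f_{T_f(s)}\big)+\big(S^f_{T_f(s)}-s\big).
$$

By Wald's second identity, the first term has second moment $\operatorname{Var}_P(\log f)\,\mathbb E_PT_f(s)$. The second term is bounded. The same argument applies to $g$, so for $s\ge0$,

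$$
\mathbb E_P\big(T_f(s)-s/K\big)^2+\mathbb E_P\big(T_g(s)-s/D\big)^2\le c(1+s). \tag{14}
$$

Let $t_0=LD/K$. Since $L\ge\log2$, (14) gives $\mathbb E_P|T_f(L)-T_g(t_0)|\le c\sqrt L$. For every $t\ge0$,

$$
\max\{T_f(L),T_g(t)\}\le T_g(t\vee t_0)+|T_f(L)-T_g(t_0)|.
$$

Taking expectations and using (4),

$$
0\le\psi(L,t)-\max\{L/K,\ t/D\}\le c\sqrt L.
$$

At $t=L+\log(1/q_k)$, the maximum equals $L/K+D^{-1}\log^+\{1/(Mq_k)\}$. Average over $\pi$ and take the infimum over $q$.

**(c)** Put $t=(1+\theta)L$ and $d=L/K-t/D$, which is a fixed positive multiple of $L$. The uniform schedule on the support of $\pi$ gives $\Psi\le\psi(L,t)$.

Let $Z=T_g(t)-T_f(L)+d$. By (14), $\mathbb E_PZ^2\le cL$. Since $(Z-d)^+\le Z^2/(4d)$,

$$
\frac LK\le\Psi\le\mathbb E_PT_f(L)+\mathbb E_P(Z-d)^+\le\frac LK+c_\theta.
$$

Part (a) completes the proof. ∎

### Theorem 4

We use two published results.

- The Donsker–Varadhan formula states that $\mathrm{KL}(P\|Q)$ is the supremum of $\mathbb E_Pu-\log\mathbb E_Qe^u$ over bounded continuous $u$ (Dupuis and Ellis, 1997, Lemma 1.4.3).
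- The empirical distribution function of $n$ i.i.d. draws is uniformly within $\delta$ of the true one, except with probability at most $2e^{-2n\delta^2}$ (Massart, 1990).

*A bet that does not use $P$.* Take Cover's (1991) mixture

$$
W_n=\int_0^1\prod_{i\le n}(1-v+vX_i/m)\,dv.
$$

It is a nonnegative supermartingale under every null version. The integrand is a nonnegative combination of the functions $v^a(1-v)^{n-a}$. Each has integral $1/\{(n+1)\binom na\}$ and maximum at most $1/\binom na$. Evaluating at $v=m\lambda^*$ gives $W_n\ge e^{S^f_n}/(n+1)$.

Let $T_W(t)$ be the first time that $W_n\ge e^t$, and put $x=\mathbb E_P[T_W(t)\wedge n]$. Before $T_W(t)$ we have $S^f_i<t+\log(i+1)$, and one step adds at most $b$. Wald's identity and Jensen's inequality therefore give $Kx\le t+b+\log(1+x)$. This implies $x\le c(1+t)$. Substituting back and letting $n\to\infty$,

$$
\mathbb E_PT_W(t)\le t/K+c\log(2+t)\qquad(t\ge0). \tag{15}
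$$

*The gate.* Enumerate the polynomials with rational coefficients as $u_1,u_2,\ldots$, and put $\phi_r=e^{u_r}$. Set

$$
\tilde q_k=\frac12\Big(q_k+\frac1{k(k+1)}\Big).
$$

This is a schedule. Every exam first reads and stores one score, $Y_k=X_{k,1}$. For $k\ge2$, put

$$
\delta_k=\sqrt{\frac{\log(2k)}{k-1}},\qquad z_{k,r}=\frac1{k-1}\sum_{i<k}\phi_r(Y_i)+\delta_k\int_0^1|\phi_r'|.
$$

After storing $Y_k$, the exam refuses with probability $\beta$. Otherwise it screens the subsequent scores, and passes when

$$
G_n=\tfrac12W_n+\sum_{r\ge1}2^{-r-1}\prod_{i\le n}\frac{\phi_r(X_i)}{z_{k,r}}\ \ge\ \frac1{\tilde q_k}.
$$

The sum is omitted for $k=1$. After a pass, the exam restarts $W$ on further scores and admits when $W_n\ge2^{j+1}/\alpha$, where $j$ is the number of earlier passes.

Validity follows as in Theorem 1(b), since that argument holds for any screen. By (15), both stages end almost surely under $P$, so the power is $p$.

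*Useless versions rarely pass.* For $k\ge2$, let $\mathcal E_k$ be the event that the empirical distribution function of $Y_1,\dots,Y_{k-1}$ is uniformly within $\delta_k$ of that of $Q$. Then $\mathbb Q(\mathcal E_k^c)\le1/(2k^2)$. On $\mathcal E_k$, integration by parts gives, for all $r$,

$$
\mathbb E_Q\phi_r\ \le\ z_{k,r}\ \le\ \mathbb E_Q\phi_r+2\delta_k\int_0^1|\phi_r'|. \tag{16}
$$

On this event, and always for $k=1$, $G$ is a nonnegative supermartingale under $Q$ with $G_0\le1$. The expected number of passes under $\mathbb Q$ is therefore at most

$$
\sum_k\tilde q_k+\sum_{k\ge2}\frac1{2k^2}\le\frac32.
$$

So $\mathbb E_kj\le3$. By (15), confirmation has expected length at most $L/K+c\log(2+L)$ under $\mathbb P_k$.

*The helpful version passes quickly.* By the Donsker–Varadhan formula and polynomial approximation, some $r$ satisfies $\mathbb E_Pu_r-\log\mathbb E_Q\phi_r>D_0$. Fix it. Since $\delta_k\to0$, (16) gives a $k_0\ge2$, depending only on $(P,Q,D_0)$, such that

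$$
\mathbb E_Pu_r-\log z_{k,r}\ge D_0\quad\text{on }\mathcal E_k,\text{ for all }k\ge k_0.
$$

The steps $u_r(X_i)-\log z_{k,r}$ are at most $\max u_r-\min u_r$, with the extrema taken over $[0,1]$. The screen has ended by the time their sum reaches $\log(2^{r+1}/\tilde q_k)$. Since $\tilde q_k\ge q_k/2$, Wald's identity bounds its conditional expected length by $\log(1/q_k)/D_0+c$ on $\mathcal E_k$, for $k\ge k_0$.

For every history we also have $G_n\ge W_n/2$ and $\tilde q_k\ge1/\{2k(k+1)\}$. So (15) bounds the conditional expected length of the screen by $c\log(2k)$. This is bounded for $k<k_0$. For $k\ge k_0$, its contribution on $\mathcal E_k^c$ is also bounded, since $\mathbb P_k(\mathcal E_k^c)\le1/k^2$.

Adding the stored score and the two stages,

$$
C_k\le p\left\{\frac LK+\frac{\log(1/q_k)}{D_0}\right\}+c\log(2+L).
$$

Averaging over $\pi$ proves the theorem. ∎
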